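# Verifying dissipativity from data with measurement noise: a test and bounds on its conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement noise corrupts the regressors of a difference equation, and the set of systems consistent with the data need not be convex. The usual relaxation of this set can lose a factor of the order of the data length $N$ in the tolerable noise level. We give a dissipativity test for one trajectory with a persistently exciting input and energy-bounded output and process noise. It applies to common-denominator models of given degree, with $m$ inputs and $p$ outputs, and to quadratic supply rates with a negative semidefinite output weight. The test consists of a semidefinite program and an eigenvalue condition in three scalar parameters, and it needs no initial model. If it succeeds, all consistent real systems are strictly dissipative. If it fails, a system that is not strictly dissipative, possibly with complex coefficients, explains the data at a noise level $O(\sqrt{\min(m,p)}\log N)$ times larger. This factor is independent of the order, the poles, the conditioning of the data and the signal-to-noise ratio. For $m=p=1$, input noise is covered too, with the same factor for passivity and a supply-dependent factor in general. For output noise alone and a sufficiently long random experiment started at rest, the counterexample can be taken real with high probability, at the cost of a further factor $O(\sqrt{m\log N})$.

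## I. Introduction

A bound on the gain or on a passivity index of a plant often suffices to design a stabilizing controller, so it is natural to infer such properties directly from a measured trajectory. Koch, Berberich and Allgöwer [1] sought a test that is valid over the infinite horizon, robust to noise, tractable and non-conservative. They singled out noisy input-output data as the difficult case and left its improvement open.

The relevant literature falls into three groups. In the first, the regressors are known exactly. This covers noise-free data [2] and the process noise of [1]. Under a quadratic noise bound, the consistent systems satisfy a quadratic matrix inequality, which leads to exact linear matrix inequalities (LMIs) for a common storage function [3]. Other noise bounds and output-feedback synthesis are treated in [4], [5].

The second group admits measurement noise, where the same error enters several equations. The conditions in [6], [7] replace the Hankel matrix of the noise by an unstructured matrix, and [7] also gives sufficient conditions for the structured problem. Dropping the structure can cost a factor of order $N$ in the noise level, even for a first-order system (Example 1).

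The third group keeps the nonconvex problem and applies hierarchies of polynomial relaxations [8], [9]. To our knowledge, none of the three groups provides a test of polynomial size whose conservatism under measurement noise is bounded independently of the plant and the experiment.

We provide such a test for common-denominator models, energy-bounded noise and supply rates that are concave in the output. The main step shows that *the cases in which nonconvexity matters are cases in which dissipativity cannot be certified with a margin*. Either an LMI describes the consistent set by an ellipsoid, up to a factor $1.375$ in the noise level, or a non-dissipative system is consistent at a logarithmically larger level. For arbitrary inputs this system may have complex coefficients. For output noise alone and broadband experiments started at rest, we show that it can be chosen real.

Several ingredients are classical. Reweighting equation errors by an estimated denominator goes back to Sanathanan and Koerner [10] and Steiglitz and McBride [11]. Convex optimization over such weights appears in rational minimax approximation [12], and the transient polynomial in Lemma 1 follows [13]. Frequency-wise analysis over a parameter ellipsoid [14] and approximation of robust LMIs within a square-root factor [15] are also established. The new elements are the LMI that selects and certifies the weights, and the converse theorems based on the area of the range of an analytic function.

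Sec. II states the problem. Sec. III introduces the LMI, and Sec. IV proves its feasibility. Sec. V contains the test and the main theorem, and Sec. VI constructs real counterexamples.

## II. Problem setup

A *system* of degree $n\ge1$ is a pair of polynomials

$$a(z)=\sum_{i=0}^n a_iz^i,\qquad B(z)=\sum_{i=0}^n B_iz^i,$$

with scalars $a_i$, $a_0=1$, and $p\times m$ matrices $B_i$. The variable $z$ stands for the delay, and the transfer matrix is $G=B/a$. The system is *stable* if $a$ has no zero with $|z|\le1$. We write $\mathbb D$ for the open unit disc, $\|\cdot\|$ for the Euclidean norm of a sequence, and $q=\min(m,p)$. Logarithms are natural.

Real data $\{u_k,y_k\}_{k=0}^{N-1}$ with $N>n$ are given, together with weights $\mu,\nu\ge0$. For $\mathbb K\in\{\mathbb R,\mathbb C\}$, let $\Sigma_{\mathbb K}(\varepsilon)$ be the set of systems over $\mathbb K$ for which there are sequences $e,w,v$ over $\mathbb K$ with

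$$\sum_{i=0}^n a_i(y_{k-i}-e_{k-i})=\sum_{i=0}^n B_i(u_{k-i}-\mu w_{k-i})+\nu v_k \tag{1}$$

for $k=n,\dots,N-1$, and

$$\|e\|^2+\|w\|^2+\|v\|^2\le\varepsilon^2 .$$

Here $e$ is output noise, $\mu w$ is input noise, and $\nu v$ is process noise as in [1]. The initial condition is unknown.

By the Cayley–Hamilton theorem, every state-space system of order at most $n$ satisfies such a difference equation. For $p=1$, the model class is exactly that of [1] with lag bound $n$. For $p>1$, it also contains systems of order up to $pn$. Our certificates then cover all systems of order at most $n$, while our counterexamples belong to the larger class.

We consider the supply rate

$$s(u,y)=\begin{pmatrix}u\\y\end{pmatrix}^{*}\Pi\begin{pmatrix}u\\y\end{pmatrix},\qquad \Pi=\begin{pmatrix}R&S^\top\\S&Q\end{pmatrix},$$

with $\Pi$ real and symmetric. The following assumption holds throughout.

**Assumption 1.** The true system $(a^\star,B^\star)$ lies in $\Sigma_{\mathbb R}(\varepsilon)$ for a known $\varepsilon>0$. The input is persistently exciting of order $n+1$, that is, its block Hankel matrix of depth $n+1$ has full row rank. Moreover, $Q\preceq0$. If $\mu>0$, then $m=p=1$ and $S^2>QR$.

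The condition on $Q$ covers gain bounds and passivity. Set $\chi=1$ if $\mu=0$, and otherwise

$$\chi=\max\left\{1,\ \frac{\mu\max(R,0)+2|S|}{2\sqrt{S^2-QR}}\right\}.$$

For passivity, $\chi=1$ for every $\mu$. For the gain bound $\gamma$, $\chi=\max\{1,\mu\gamma/2\}$.

**Definition 1.** A system is *strictly dissipative* if

$$\begin{pmatrix}a(z)I\\B(z)\end{pmatrix}^{*}\Pi\begin{pmatrix}a(z)I\\B(z)\end{pmatrix}\succ0\qquad\text{for all }|z|\le1. \tag{2}$$

Since $Q\preceq0$, condition (2) implies stability. For a stable system it suffices to check (2) on $|z|=1$, because $s(\xi,G(z)\xi)$ is superharmonic. By the Kalman–Yakubovich–Popov lemma, (2) is therefore equivalent to a strict dissipation inequality with a positive definite quadratic storage function. The storage function may depend on the system.

We use two known results. The first is the sharp form of Landau's theorem.

**Theorem 1** ([16], [17]). *If $\psi$ is holomorphic in $\mathbb D$ and omits the values $0$ and $1$, then*

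$$(1-|z|^2)|\psi'(z)|\le2|\psi(z)|\big(\big|\log|\psi(z)|\big|+4.38\big).$$

The second is the Adamjan–Arov–Krein theorem, in Glover's form for real systems. An *exterior* pole is a pole in $\{|z|>1\}\cup\{\infty\}$, counted with multiplicity.

**Theorem 2** ([18], [19]). *Let $F$ be a real rational column without poles on the unit circle. Consider the infimum of $\max_{|z|=1}|F(z)-H(z)|$ over rational columns $H$ with at most $k$ exterior poles. For both real and complex $H$, it equals the $(k+1)$st Hankel singular value of the stable part of $F$.*

## III. Consistent systems from weighted trajectories

We first express (1) on a circle slightly inside the unit disc. Let $\rho>0$ satisfy $\rho^{2N}=4/5$, and put

$$z_j=\rho\,\mathrm e^{2\pi\mathrm ij/N},\qquad \hat x_j=N^{-1/2}\sum_{k=0}^{N-1}x_kz_j^k,\qquad j=0,\dots,N-1.$$

This transform is invertible, and Parseval's identity gives

$$\tfrac45\|x\|^2\le\|\hat x\|^2\le\|x\|^2. \tag{3}$$

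Let $\theta=(a,B,c)$, where $c$ is a $p$-vector of polynomials of degree less than $n$. We allow $a_0$ to be arbitrary here, so that $\theta$ ranges over a vector space. Define

$$\begin{aligned}
r_j(\theta)&=a(z_j)\hat y_j-B(z_j)\hat u_j-c(z_j),\\
d_j(\theta)&=|a(z_j)|^2+\mu^2|B(z_j)|^2+\nu^2|a_0|^2,\\
f(\theta)&=\sum_j|r_j(\theta)|^2/d_j(\theta).
\end{aligned}$$

A fraction with zero denominator is read as $0$ if its numerator vanishes, and as $\infty$ otherwise. The function $f$ is invariant under nonzero scaling of $\theta$.

**Lemma 1.** *Let $(a,B)$ be a system over $\mathbb K$ and let $\sigma>0$.*

1. *If $(a,B)\in\Sigma_{\mathbb K}(\sigma)$, then $f(a,B,c)\le\sigma^2$ for some $c$ over $\mathbb K$.*
2. *If $f(a,B,c)\le\frac45\sigma^2$ for some $c$, then $(a,B)\in\Sigma_{\mathbb K}(\sigma)$.*

*Proof.* Let $l<N$. Reducing a polynomial of degree less than $N+l$ modulo $z^N-\rho^N$ leaves its coefficients of index $l,\dots,N-1$ unchanged. These coefficients therefore vanish if and only if the polynomial agrees at all $z_j$ with one of degree less than $l$.

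With $l=n$, it follows that (1) is equivalent to the existence of $c$ such that

$$r_j(\theta)=a(z_j)\hat e_j-\mu B(z_j)\hat w_j+\nu\hat v_j\quad\text{for all }j. \tag{4}$$

If the system and the noise are real, so is $c$. By the Cauchy–Schwarz inequality, the least value of $\|\hat e\|^2+\|\hat w\|^2+\|\hat v\|^2$ subject to (4) is $f(\theta)$. Both claims now follow from (3). For a real system, complex noise sequences in (1) can be replaced by their real parts. ∎

The denominators make $f$ nonconvex. We replace them by weights $\lambda_j\ge0$ and write

$$J_\lambda(\theta)=\sum_j\lambda_j|r_j(\theta)|^2 .$$

Suitable weights should approximate $1/d_j(\theta)$ for every system that fits the data. For a parameter $\beta>0$, we require

$$\Big|\lambda_jd_j(\theta)-|a_0|^2\Big|\le\frac1{10}\Big(|a_0|^2+\frac{J_\lambda(\theta)}{\beta^2}\Big)\quad\text{for all }j\text{ and all complex }\theta. \tag{5}$$

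Each term is a Hermitian form in $\theta$ that depends affinely on $\lambda$. Thus (5) consists of $2N$ LMIs of size $(n+1)(1+pm)+pn$ in the $N$ unknowns $\lambda_j$. No estimate of the system enters them.

Let $\mathcal E(\sigma)$ be the set of real $\theta$ with $a_0=1$ and $J_\lambda(\theta)\le\sigma^2$. Let $\Sigma_\lambda(\sigma)$ be its projection onto $(a,B)$.

**Lemma 2.** *Let $\lambda\ge0$ satisfy (5). Then*

$$\Sigma_{\mathbb R}(\sigma)\subseteq\Sigma_\lambda(1.1\sigma)\quad\text{if }\sigma\le0.9\beta,\qquad\quad \Sigma_\lambda(\sigma)\subseteq\Sigma_{\mathbb R}(1.25\sigma)\quad\text{if }\sigma\le\beta.$$

*If $\varepsilon\le0.9\beta$, then $J_\lambda$ is positive definite on the subspace $a_0=0$, and $\mathcal E(1.1\varepsilon)$ is a nonempty bounded ellipsoid.*

*Proof.* Let $a_0=1$ and $f(\theta)\le\sigma^2$ with $\sigma\le0.9\beta$. By (5),

$$J_\lambda(\theta)\le\sigma^2\max_j\lambda_jd_j(\theta)\le1.1\sigma^2+0.081J_\lambda(\theta),$$

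so $J_\lambda(\theta)\le(1.1\sigma)^2$. If instead $J_\lambda(\theta)\le\sigma^2\le\beta^2$, then (5) gives $\lambda_jd_j(\theta)\ge0.8$ for all $j$. Hence $f(\theta)\le1.25\sigma^2=\frac45(1.25\sigma)^2$. Lemma 1 yields both inclusions.

Applied to the true system, these estimates show that $\mathcal E(1.1\varepsilon)$ is nonempty and that all $\lambda_j$ are positive. Suppose $a_0=0$ and $J_\lambda(\theta)=0$. Then all $r_j(\theta)$ vanish, and by (5) so do all $d_j(\theta)$. Thus $a=0$ and $\sum_iB_iu_{k-i}=0$ for $k=n,\dots,N-1$. Persistency of excitation gives $B=0$, and then $c=0$. ∎

## IV. Feasibility from dissipativity of the consistent systems

We now show that (5) is feasible whenever the data imply strict dissipativity of all complex systems with a logarithmic margin in the noise level.

The idea is as follows. Suppose the data barely constrain a perturbation $\delta a$ of $a^\star$. The polynomial $a^\star-\delta a/t$ is unstable for every nonzero $t$ in the range of $\delta a/a^\star$ on $\mathbb D$. Some of these $t$ make $f$ large, because a denominator nearly vanishes. However, the range has too much area to consist only of such values.

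Put $A_N=1/(2.55\log(29N))$.

**Lemma 3.** *Let $\phi$ be holomorphic in $\mathbb D$, with $\phi(0)=0$ and $|\phi(z')|\ge1$ for some $|z'|\le\rho$. Then $\phi(\mathbb D)\cap\{|t|\le\sqrt5\}$ has area at least $A_N$.*

*Proof.* After rotating the argument and the values, there is $\tau_0\in(0,\rho]$ with $\phi(\tau_0)=1$ and $|\phi|\le1$ on $[0,\tau_0]$. For $x\in(0,1)$, let $\ell(x)$ be the measure of

$$\{\eta\in(-2,2):x+\mathrm i\eta\in\phi(\mathbb D)\}.$$

The function $x(\tau)=\operatorname{Re}\phi(\tau)$ takes every value in $(0,1)$ on $[0,\tau_0]$. Since $\phi(\mathbb D)$ is open, $\ell>0$.

Consider $\tau\in[0,\tau_0]$ with $x(\tau)\in(0,1)$ and $\ell(x(\tau))<1$. As $|\operatorname{Im}\phi(\tau)|\le1$, the maximal vertical segment in $\phi(\mathbb D)$ through $\phi(\tau)$ cannot reach height $\pm2$. Its length is thus at most $\ell(x(\tau))$. Its endpoints $t_1,t_2$ are omitted by $\phi$. Let $t_1$ be the one nearer to $\phi(\tau)$.

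The function $\psi=(\phi-t_1)/(t_2-t_1)$ omits $0$ and $1$, and $0<\psi(\tau)\le\frac12$. The bound in Theorem 1 increases with $\psi(\tau)$ on this interval, so it is at most $\log2+4.38<5.1$. Therefore

$$|x'(\tau)|\le\frac{5.1\,\ell(x(\tau))}{1-\tau^2}.$$

Changing variables on the set where $\ell<1$ gives

$$\int_0^1\frac{dx}{\ell(x)}\le1+5.1\int_0^\rho\frac{d\tau}{1-\tau^2}=1+2.55\log\frac{1+\rho}{1-\rho}.$$

Since $(1+\rho)/(1-\rho)\le1+4N/\log1.25\le19N$, the right side is at most $1/A_N$. The Cauchy–Schwarz inequality yields $\int_0^1\ell(x)\,dx\ge A_N$. The rectangle $(0,1)\times(-2,2)$ lies in the stated disc. ∎

**Lemma 4.** *Let $\Omega\subset\mathbb C$ have area at least $A>0$, and let $\omega$ be a finite measure on a closed set $\Gamma\subset\mathbb C$. Suppose the points of $\Omega$ within distance $h>0$ of $\Gamma$ have area at most $A/2$. Then some nonzero $t\in\Omega\setminus\Gamma$ satisfies*

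$$\int\frac{d\omega(x)}{|t-x|^2}\le\frac{2\pi}A\log\Big(1+\frac A{2\pi h^2}\Big)\,\omega(\Gamma).$$

*Proof.* Choose $\Omega_1\subset\Omega\setminus\{0\}$ of area $A/2$ at distance at least $h$ from $\Gamma$. For $x\in\Gamma$, the integral of $|t-x|^{-2}$ over $\Omega_1$ is at most its integral over the annulus about $x$ with inner radius $h$ and area $A/2$. That integral equals $\pi\log(1+A/(2\pi h^2))$. Integrate with respect to $\omega$ and average over $\Omega_1$. ∎

**Theorem 3.** *Let Assumption 1 hold and let $\varepsilon\le0.9\beta$. If every system in $\Sigma_{\mathbb C}(280\chi\beta\log(7N))$ is strictly dissipative, then (5) is feasible. If $\mu=0$, it suffices that every system in this set is stable.*

*Proof.* By Lemma 1, extend the true system to $\theta^\star$ with $f(\theta^\star)\le\varepsilon^2$. The true system is stable by hypothesis, so we may define

$$\lambda_j^\star=1/d_j(\theta^\star),\qquad J^\star=J_{\lambda^\star},\qquad \|\theta\|_j=\big(\lambda_j^\star d_j(\theta)\big)^{1/2}.$$

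Each seminorm $\|\cdot\|_j$ comes from a semi-inner product $\langle\cdot,\cdot\rangle_j$, linear in the first argument. We have $\|\theta^\star\|_j=1$ and $J^\star(\theta^\star)\le\varepsilon^2$. We claim that

$$\max_j\|\delta\|_j\le\frac{\sqrt{J^\star(\delta)}}{30\beta}\qquad\text{for all }\delta=(\delta a,\delta B,\delta c)\text{ with }\delta a(0)=0. \tag{6}$$

Suppose not. After scaling, there are $\delta$ and an index $i$ with

$$\|\delta\|_i=\max_j\|\delta\|_j=2,\qquad \sqrt{J^\star(\delta)}<60\beta. \tag{7}$$

Put $\phi=\delta a/a^\star$ and $\theta_t=\theta^\star-\delta/t$ for $t\ne0$.

*Step 1: many $\theta_t$ are not strictly dissipative.* We construct $\Omega\subset\{|t|\le\sqrt5\}$, of area at least $A_N/\chi^2$, such that $\theta_t$ violates (2) for all nonzero $t\in\Omega$.

If $|\phi(z_i)|\ge1$, take the set from Lemma 3. For $t$ in this set, the denominator $a^\star(1-\phi/t)$ has a zero in $\mathbb D$, so the system is unstable. This case always applies when $\mu=0$, because then $|\phi(z_i)|\ge\|\delta\|_i$.

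Otherwise $\mu>0$, $m=p=1$ and $|\phi(z_i)|<1$. Write $\alpha=a^\star(z_i)$, $b=B^\star(z_i)$ and $\Delta=\delta B(z_i)-\phi(z_i)b$. Then

$$\big(\delta a(z_i),\mu\,\delta B(z_i)\big)=\phi(z_i)(\alpha,\mu b)+(0,\mu\Delta).$$

By (7), the left side has norm at least $2|(\alpha,\mu b)|$. Hence $\mu|\Delta|\ge|(\alpha,\mu b)|$.

With $\tau=t-\phi(z_i)$, the system $\theta_t$ violates (2) at $z_i$ if

$$s(\tau\alpha,\tau b-\Delta)=s_0|\tau|^2-2\operatorname{Re}\big(\tau\bar\Delta(S\alpha+Qb)\big)+Q|\Delta|^2\le0,$$

where $s_0=s(\alpha,b)>0$. This inequality describes a closed disc that contains $\tau=0$ and has radius $|\alpha\Delta|\sqrt{S^2-QR}/s_0$. Since $|\alpha|\le\mu|\Delta|$ and $|b|\le|\Delta|$,

$$s_0\le|\alpha\Delta|\big(\mu\max(R,0)+2|S|\big).$$

The radius is therefore at least $1/(2\chi)$. In the variable $t$, take for $\Omega$ a subdisc of radius $1/(2\chi)$ that contains $\phi(z_i)$. It lies in $|t|\le2$ and has area $\pi/(4\chi^2)\ge A_N/\chi^2$.

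*Step 2: one of these systems fits the data.* Put $x_j=\langle\delta,\theta^\star\rangle_j$. The Cauchy–Schwarz inequality gives $\|t\theta^\star-\delta\|_j\ge|t-x_j|$. For $0<|t|\le\sqrt5$ different from all $x_j$, it follows that

$$f(\theta_t)=f(t\theta^\star-\delta)\le\sum_j\frac{\omega_j}{|t-x_j|^2},\qquad \omega_j=\lambda_j^\star\big(\sqrt5\,|r_j(\theta^\star)|+|r_j(\delta)|\big)^2.$$

By (7), $\sum_j\omega_j\le(\sqrt5\varepsilon+60\beta)^2\le(62.1\beta)^2$.

Apply Lemma 4 to the masses $\omega_j$ at the points $x_j$, with $A=A_N/\chi^2$ and $h^2=A/(2\pi N)$. For $N\ge2$, the inequality of arithmetic and geometric means gives $\log(N+1)\log(29N)\le\log^2(7N)$. We obtain a nonzero $t\in\Omega$ with

$$f(\theta_t)\le16.03\,\chi^2\log^2(7N)\,(62.1\beta)^2\le\tfrac45\big(280\chi\beta\log(7N)\big)^2.$$

By Lemma 1 this contradicts the hypothesis, and (6) follows.

*Step 3: (6) implies (5).* For any $\theta$, put $x=|a_0|$, $\eta=\sqrt{J^\star(\theta)}/\beta$ and $\delta=\theta-a_0\theta^\star$. Then $\sqrt{J^\star(\delta)}\le\beta(x+\eta)$, and (6) gives $\big|\|\theta\|_j-x\big|\le(x+\eta)/30$. Hence

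$$\big|\|\theta\|_j^2-x^2\big|\le\frac{2x(x+\eta)}{30}+\frac{(x+\eta)^2}{900}\le0.083\,(x^2+\eta^2),$$

where we used $2x(x+\eta)\le(1+\sqrt2)(x^2+\eta^2)$.

Let $\lambda^\star\le\lambda\le1.01\lambda^\star$ componentwise. The left side of (5) is then at most $(1.01\cdot0.083+0.01)(x^2+\eta^2)$, and $J^\star\le J_\lambda$. So every $\lambda$ in this box satisfies (5). ∎

## V. Dissipativity from trajectories with measurement noise

It remains to check (2) on an ellipsoid. Let $T=(-Q)^{1/2}$. By a Schur complement, the inequality in (2) holds at $z$ if and only if

$$L_z(\theta)=\begin{pmatrix}|a(z)|^2R+\overline{a(z)}S^\top B(z)+a(z)B(z)^*S&B(z)^*T\\TB(z)&I\end{pmatrix}\succ0.$$

This matrix is affine in $\theta$ on each slice

$$\mathcal E_{z,\alpha}=\{\theta\in\mathcal E(1.1\varepsilon):a(z)=\alpha\},\qquad |z|=1,\ \alpha\in\mathbb C.$$

The *center* of a nonempty slice, or of the whole ellipsoid, is the minimizer of $J_\lambda$ on it. The test has three steps.

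- **(T1)** Find any $\lambda\ge0$ that satisfies (5) with $\beta=1.6\sqrt q\,\varepsilon$.
- **(T2)** Check that the center of $\mathcal E(1.1\varepsilon)$ is a stable system.
- **(T3)** For every nonempty slice, with center $\theta_c$ and $L_c=L_z(\theta_c)$, check that $L_c\succ0$ and

$$\max_{\theta\in\mathcal E_{z,\alpha}}\big\|L_c^{-1/2}\big(L_z(\theta)-L_c\big)L_c^{-1/2}\big\|_F^2<1. \tag{8}$$

In (8), a homogeneous quadratic form in $\theta-\theta_c$ is maximized over a centered ellipsoid. The maximum is thus a generalized eigenvalue, which depends on the three real parameters $\arg z$, $\operatorname{Re}\alpha$ and $\operatorname{Im}\alpha$.

**Theorem 4 (main result).** *Let Assumption 1 hold.*

1. *If (T1)–(T3) succeed, then every system in $\Sigma_{\mathbb R}(\varepsilon)$ is strictly dissipative.*
2. *If (T1) succeeds but (T2) or (T3) fails, then $\Sigma_{\mathbb R}(2\sqrt q\,\varepsilon)$ contains a system that is not strictly dissipative.*
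3. *If (T1) is infeasible, then $\Sigma_{\mathbb C}(450\chi\sqrt q\,\varepsilon\log(7N))$ contains a system that is not strictly dissipative. If $\mu=0$, it contains an unstable system.*

*Proof.* 1) By (8), $L_z(\theta)\succ0$ for all $\theta\in\mathcal E(1.1\varepsilon)$ and $|z|=1$. Since $Q\preceq0$, no denominator in the ellipsoid vanishes on the unit circle. The ellipsoid is connected, so the number of zeros in $\mathbb D$ is constant on it, and by (T2) it is zero. Hence all its systems satisfy (2). By Lemma 2, they include $\Sigma_{\mathbb R}(\varepsilon)$.

2) As $1.25\beta=2\sqrt q\,\varepsilon$, by Lemma 2 it suffices to find a point of $\mathcal E(\beta)$ that violates (2). If (T2) fails or some $L_c$ is not positive definite, the corresponding center is such a point.

Otherwise the expression in (8) is at least $1$ at some point $\theta_c+\delta$ of a slice. The difference $L_z(\theta_c+\delta)-L_c$ is the sum of

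$$\begin{pmatrix}\bar\alpha S^\top\\T\end{pmatrix}\delta B(z)\begin{pmatrix}I&0\end{pmatrix}$$

and its conjugate transpose, so its rank is at most $2q$. The matrix in (8) therefore has an eigenvalue of modulus at least $1/\sqrt{2q}$. Consequently, $L_z$ is not positive definite at one of the two points $\theta_c\pm\sqrt{2q}\,\delta$. Since $\theta_c$ minimizes $J_\lambda$ subject to $a_0=1$ and $a(z)=\alpha$,

$$J_\lambda\big(\theta_c\pm\sqrt{2q}\,\delta\big)=J_\lambda(\theta_c)+2qJ_\lambda(\delta)\le2qJ_\lambda(\theta_c+\delta)\le2q(1.1\varepsilon)^2\le\beta^2.$$

3) This follows from Theorem 3, since $280\cdot1.6\le450$. ∎

In particular, for single-input single-output passivity with output, input and process noise, the test succeeds whenever all complex systems consistent at the level $450\,\varepsilon\log(7N)$ are strictly passive.

**Remark 1 (computation).** For $\mu=0$, a version of the test with the same guarantees needs a number of real arithmetic operations that is polynomial in $N$, $m$, $p$ and $\log(2+\nu)$. We take the $z_j$ and $T$ as given.

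Indeed, a stable $a^\star$ satisfies $(1-\rho)^{2n}\le d_j(\theta^\star)\le4^n+\nu^2$. Within polynomially many steps, the ellipsoid method thus either solves (5) or excludes the box found in Step 3 above. The latter outcome suffices for part 3) and for Theorem 5 below.

For (T3), write $J_\lambda(\hat\theta+\delta)=J_\lambda(\hat\theta)+\delta^\top H\delta$, where $\hat\theta$ is the center of the ellipsoid. Define $V_z\delta=(\operatorname{Re}\delta a(z),\operatorname{Im}\delta a(z))$. The slice centers have the form $\hat\theta+H^{-1}V_z^\top\xi$ with $\xi\in\mathbb R^2$. Condition (8) is a definiteness condition on $\ker V_z$, and Finsler's lemma removes this restriction with one scalar multiplier. After clearing denominators and taking principal minors, (T3) is a first-order statement in five real variables with polynomially many polynomials of polynomial degree. It can be decided in polynomially many operations [20].

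**Remark 2 (the degree).** Let $\nu=0$, and suppose that a system of degree $n-1$ explains the data. Multiplying its two polynomials by $1-2z$ gives an unstable consistent system of degree $n$. No valid test can then succeed. Difficulties with overestimated lags were also observed numerically in [1], under process noise.

Requiring minimal models does not remove this obstruction if the noise bound has any slack. The least noise norm in (1) is continuous in $(a,B)$, because $a_0=1$ makes the equations surjective in $e$. An arbitrarily small change of $B$ removes the cancellation.

**Example 1.** We compare the test with the unstructured relaxation. Let $n=m=p=1$, $\mu=\nu=0$ and $N=3K+2$. Let $u_1=1$ and $u_k=0$ otherwise. Take $y_0=0$ and $y_k=\alpha^{k-1}$ for $k\ge1$, where $\alpha=2^{-1/K}$.

The relaxation replaces the two-row Hankel matrix of $e$ by all matrices $\Delta$ with $\Delta\Delta^\top\preceq\Theta$. A single noise pulse shows that any valid $\Theta$ satisfies $\Theta\succeq\varepsilon^2I$. The integrator $y_k-y_{k-1}=u_k$ has squared equation error at most $(1-\alpha)/(1+\alpha)\le1/K$. The relaxation thus certifies no finite gain once $\varepsilon\ge K^{-1/2}$.

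On the other hand, for any unstable complex system, (1) forces $|y_k-e_k|$ to be nondecreasing for $k\ge2$. Hence

$$|e_k|+|e_{k+2K}|\ge y_k-y_{k+2K}\ge\tfrac38,\qquad k=2,\dots,K+1,$$

and $\|e\|^2\ge9K/128>K/16$. So $\Sigma_{\mathbb C}(\sqrt K/4)$ contains only stable systems. This set is closed, and the equations for $k=1,2$ show that it is bounded. Its systems therefore share a finite gain bound.

By Theorem 4, the test certifies a finite gain for all $\varepsilon\le\sqrt K/(1800\log(7N))$. The improvement in the tolerated noise level is at least of order $N/\log N$.

## VI. Real counterexamples from broadband trajectories

Complex coefficients occur only in part 3) of Theorem 4. We now remove them for output noise and inputs that excite all frequencies. An unstable true system is itself a real counterexample, so we assume that the true system is stable. Let $\|\cdot\|_2$ be the normalized $L^2$ norm on the unit circle, with the Frobenius norm for matrices.

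**Definition 2.** Let $N>2n$, $\kappa\ge1$ and $\bar u=\max_{|z|=1}|\sum_ku_kz^k|$. The input is *$\kappa$-broadband* if

$$\bar u\,\big\|P/(a^\star)^2\big\|_2\le\kappa\|g\|$$

for every $p\times m$ polynomial matrix $P$ of degree at most $2n$ and every sequence $g$ that satisfies the difference equation $(a^\star)^2g=Pu$ at the times $2n,\dots,N-1$.

The test does not use $\kappa$. It enters only the bound on conservatism.

**Lemma 5.** *Let $F$ be a real rational column without poles in $|z|\le1$. Let $F_1$ be a complex rational column with at most $k$ exterior poles and none on the unit circle. Then there is a real rational $F_2$, with at most $k$ poles, all exterior, such that $\|F-F_2\|_2\le2\|F-F_1\|_2$.*

*Proof.* Put $E=F-F_1$. If $E=0$, take $F_2=F$. Otherwise, spectral factorization gives a real rational $W$, with neither zeros nor poles in $\{|z|\ge1\}\cup\{\infty\}$, such that

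$$|W(z)|^2=|E(z)|^2+|E(\bar z)|^2+2\|E\|_2^2\qquad\text{for }|z|=1.$$

The column $F_1/W$ has at most $k$ exterior poles, and $|F/W-F_1/W|<1$ on the circle. By Theorem 2, there is a real $H$ with at most $k$ exterior poles and $|F-WH|\le|W|$ on the circle.

Let $F_2$ be the orthogonal projection of $WH$ onto the Hardy space $H^2$. It is real and retains only the exterior poles of $WH$. Since $F\in H^2$, we obtain $\|F-F_2\|_2\le\|W\|_2=2\|E\|_2$. ∎

**Theorem 5.** *Let Assumption 1 hold with $\mu=\nu=0$. Suppose the true system is stable and starts at rest, and the input is $\kappa$-broadband. If any step of the test fails, then*

$$\Sigma_{\mathbb R}\big(C\kappa\sqrt q\,\varepsilon\log(7N)\big)$$

*contains a system that is not strictly dissipative. Here $C$ is an absolute constant.*

*Proof.* By Theorem 4, we need only consider the failure of (T1). Step 3 of the proof of Theorem 3 shows that (6) then fails, so some $\delta$ satisfies (7). With $\phi=\delta a/a^\star$, we have $\max_j|\phi(z_j)|=2$. Put

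$$P=\delta a\,B^\star-a^\star\delta B,\qquad D=P/(a^\star)^2 .$$

We first bound $D$. Let $e$ be the true noise, and define $g$ by

$$\hat g_j=r_j(\delta)/a^\star(z_j)-\phi(z_j)\hat e_j .$$

By (3) and (7), $\|g\|\le\sqrt{5/4}\,(60\beta+2\varepsilon)\le70\beta$. Let $c^\star$ be the transient polynomial that corresponds to $e$ in (4). Then

$$a^\star(z_j)^2\hat g_j-P(z_j)\hat u_j=(\delta a\,c^\star-a^\star\delta c)(z_j).$$

The polynomial on the right has degree less than $2n$. The first paragraph of the proof of Lemma 1, with $l=2n$, shows that $g$ satisfies the equation in Definition 2. Hence

$$\bar u\|D\|_2\le70\kappa\beta. \tag{9}$$

Next we apply Lemma 4. Let $\Omega$ be the set from Lemma 3 and let $\Gamma=\phi(\{|z|=1\})$. The convex hull of $\Gamma$ contains $0$ and a point of modulus $2$, so this curve has diameter at least $2$. It meets each line in at most $2n$ points, since the intersections correspond to zeros of a nonzero trigonometric polynomial of degree at most $n$.

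Consider a square grid of mesh $h\le1/2$. At most $18/h$ of its lines meet $[-4,4]^2$, and they contain at most $36n/h$ points of $\Gamma$. The curve meets the boundary of every cell that it enters. So each point of $\Omega$ within distance $h$ of $\Gamma$ is within distance $2.5h$ of one of these intersection points. Such points of $\Omega$ have total area at most $750nh$.

We may thus take $A=A_N$ and $h=A_N/(1500n)$ in Lemma 4. For $\omega$, take the image under $\phi$ of the measure with density $\|D(z)\|_F^2$ on the normalized circle. Since $n<N$, we obtain a nonzero $t\in\phi(\mathbb D)\setminus\Gamma$ with

$$\|D/(t-\phi)\|_2\le C_1\log(7N)\|D\|_2, \tag{10}$$

where $C_1$ is absolute.

The transfer matrix $G_t$ of $\theta^\star-\delta/t$ satisfies $G_t-G^\star=D/(t-\phi)$. Its denominator has a zero in $\mathbb D$ and none on the circle. Written as a column, $G_t$ therefore has at most $n-1$ exterior poles. Lemma 5, (9) and (10) give a stable real $G'=B'/a'$, with polynomials of degree at most $n-1$, such that

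$$\bar u\|G^\star-G'\|_2\le140\,C_1\kappa\beta\log(7N).$$

By Parseval's identity, the left side bounds the distance between the responses of $G^\star$ and $G'$ to $u$ from rest. The unstable real system $((1-2z)a',(1-2z)B')$ is therefore consistent at the level $\varepsilon+140\,C_1\kappa\beta\log(7N)$. ∎

Random inputs of the kind used in the simulations of [1] are broadband once the experiment is long compared with the settling time. Let $\mathcal K$ be the space of impulse responses of $P/(a^\star)^2$ with scalar $P$ of degree at most $2n$. Let $M$ be the least integer such that $\sum_{k\ge M}|h_k|^2\le\frac14\|h\|^2$ for all $h\in\mathcal K$.

**Lemma 6.** *Let $a^\star$ be stable, let $N>2n$, and let the entries of $u$ be independent and uniform on $[-1,1]$. There is an absolute constant $C_2$ such that, with probability at least $1-C_2n^2m^2M/N$, the input is persistently exciting of order $n+1$ and $C_2\sqrt{m\log N}$-broadband.*

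The proof is in the appendix. On this event, for output noise alone and a plant started at rest, the test is tight among real systems up to a factor $O(\sqrt{mq}\log^{3/2}N)$. The noise may depend on the input, and the plant enters only through the required length of the experiment.

## VII. Conclusion and outlook

We gave a dissipativity test for common-denominator models that respects the structure of energy-bounded measurement noise. Under Assumption 1, it loses at most a factor $450\chi\sqrt q\log(7N)$ in the noise level, relative to exact verification over complex systems. For output noise and $\kappa$-broadband experiments from rest, it loses $O(\kappa\sqrt q\log N)$ relative to exact verification over real systems.

The constants are not optimized, and the test has not been evaluated numerically. We have not shown that the logarithm is necessary, or that real counterexamples exist for arbitrary inputs. Multivariable input noise and tightness within a prescribed McMillan degree for $p>1$ also remain open.

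## Appendix: Proof of Lemma 6

Definition 2 can be checked row by row, so let $p=1$. The space $\mathcal K$ is invariant under the left shift. The tail of $h\in\mathcal K$ from time $iM$ on therefore has norm at most $2^{-i}\|h\|$. For $\|h\|=1$, this gives

$$\sum_k|h_k|\le2\sqrt M,\qquad \sum_kk|h_k|^2\le\tfrac43M.$$

Choose a real orthonormal basis $h^1,\dots,h^{2n+1}$ of $\mathcal K$, and let $T_i$ be the $N\times N$ convolution matrix of $h^i$. Its spectral norm is at most $2\sqrt M$, and $\|T_i\|_F\le\sqrt N$.

Let $\mathcal P$ be the orthogonal projector onto the complement of the $2n$-dimensional space of solutions of $(a^\star)^2g=0$ at the times $2n,\dots,N-1$. Let $\mathcal G$ be the Gram matrix of the vectors $\mathcal PT_iu^{(l)}$, where $u^{(l)}$ is the $l$th input channel. Every $g$ in Definition 2 satisfies

$$\|g\|^2\ge\|\mathcal Pg\|^2\ge\lambda_{\min}(\mathcal G)\,\|P/(a^\star)^2\|_2^2. \tag{11}$$

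The entries of $\mathcal G$ have means

$$\tfrac13\delta_{ll'}\operatorname{tr}(T_i^\top\mathcal PT_{i'})=\tfrac13\delta_{ll'}\big(N\delta_{ii'}+O(nM)\big)$$

and variances $O(\|T_i^\top\mathcal PT_{i'}\|_F^2)=O(NM)$. We may assume $N\ge n^2M$, since the claim is otherwise empty. Then

$$\mathbb E\,\big\|\mathcal G-\tfrac N3I\big\|_F^2=O(n^2m^2NM).$$

By Markov's inequality, $\mathcal G\succeq\frac N6I$ except with probability $O(n^2m^2M/N)$. The Salem–Zygmund inequality [21], applied to each channel, gives $\bar u=O(\sqrt{mN\log N})$ except with probability $O(m/N)$. Together with (11), this proves the broadband bound. Taking $g=0$ in (11) shows that the input is persistently exciting of order $2n+1$, and hence of order $n+1$. ∎
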